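\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fd}{f_{\mathbf{Y}d}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of the Input Sampling Theorem for Models with Prescribed Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic model can be made to produce a prescribed output distribution by reweighting its random input. Mahmutoglu, Erdogan and Demir showed that a suitable weight is the desired output density divided by the output density observed under uniform input. Existing proofs use delta functions, disintegration, Jacobians, or the integration formula for image measures, which already contains the substance of the result. We give a short proof that uses none of these. The output space is cut into pieces on which the weight is nearly constant, and one inequality is summed over the pieces. The model need only be measurable, the reference input need not be uniform or bounded, and the condition imposed on the desired density is necessary. As an application we identify the exact law of the paths that the method samples for a stochastic differential equation.
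\end{abstract}

\begin{keywords}
Models with Random Input, Stochastic Inverse Problems, Reweighting, Markov Chain Monte Carlo
\end{keywords}

\begin{AMS}
65C05, 65C40, 60A10
\end{AMS}

\section{Introduction}

A Markov Chain Monte Carlo (MCMC) sampler such as the Metropolis-Hastings algorithm \cite{hastings} has to be supplied with its target density, at least up to a constant factor. For the input of a complex model this density may not be part of the data. One is given a map $h:\R^n\to\R^m$ and a density $\fd$, and has to find an input $\bX$ for which $\bY=h(\bX)$ is distributed according to $\fd$.

Mahmutoglu, Erdogan and Demir \cite[Theorem 4.1]{med} solve this problem by probing the model with a uniform input $\bU$. If $\bQ=h(\bU)$ has density $f_\bQ$, then an input density proportional to $\fd(h(\bx))/f_\bQ(h(\bx))$ produces the desired output. The same ratio appears earlier in Bayesian melding \cite{poole} and in the reference ratio method for protein structures \cite{hamelryck}.

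Several proofs are available. The one in \cite{med} differentiates distribution functions and works with products of delta functions composed with $h$. Butler, Jakeman and Wildey \cite[Theorem 3.2]{bjw} allow a non-uniform $\bU$ and use the disintegration theorem. Marcy and Morrison \cite{marcy} replace disintegration by a change of variables, assuming that $h$ is continuously differentiable with a Jacobian of full rank almost everywhere. The simplest proofs we know are those of Tarantola \cite[\S2.4]{tarantola} and Venkatraman et al.\ \cite[Proposition 3.1]{venkatraman}, who state the result for general measures. Each is a short chain of equalities whose decisive step quotes the formula for integration against an image measure, so the work lies in the proof of that formula.

The proof given here takes a few lines and quotes no transformation formula. Its device, slicing the range of a function into short intervals, is Lebesgue's. The closest use of it that we know is by Kolmogorov \cite[Chapter IV, \S\S1--2]{kolmogorov}, who defines expectations by the resulting sums and reads the image measure formula off them. We claim no novelty for the device or for the theorem. Our point is that a single such sum approximates the achieved and the desired output probability at once, which makes all the intermediate results unnecessary. The simplification is therefore in the complete argument. If the transformation formulas are counted as free, the proofs in \cite{tarantola,venkatraman} are already one display long, and ours is not shorter.

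We first list the two facts about integrals that are used and show the idea on a small example. We then prove the theorem and compare the proof with the earlier ones, and we finish with an application to stochastic differential equations.

\section{Background}\label{sec:background}

Densities are taken with respect to Lebesgue measure and are represented by Borel functions with values in $[0,\infty)$. The map $h$ is called measurable if $h^{-1}(B)$ is Lebesgue measurable for every Borel set $B$. We use two properties of integrals of nonnegative measurable functions $f$ and $g$.

\begin{itemize}
\item[(P1)] If $af\le g\le bf$ on $A$ for constants $a,b\ge0$, then $a\int_A f\le\int_A g\le b\int_A f$.
\item[(P2)] If $A$ is the disjoint union of $A_0,A_1,\dots$, then $\int_A f=\sum_k\int_{A_k}f$.
\end{itemize}

\noindent The first is immediate from the definition of the integral. The second is what makes a density define a distribution, so it is presupposed by the statement of the problem.

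If $\bU$ has density $f_\bU$ and $\bQ=h(\bU)$ has density $f_\bQ$, then by the definition of a density
\begin{equation}
\int_{h^{-1}(B)}f_\bU(\bx)\dd\bx\;=\;\Pr(\bQ\in B)\;=\;\int_B f_\bQ(\by)\dd\by
\label{eqn:def}
\end{equation}
for every Borel set $B\subseteq\R^m$. Nothing else about $h$ enters the proof.

\section{An Illustrative Example}

Let $\bU$ be uniform on $[-1,2]$, let $h(x)=|x|$, and suppose that the output should be uniform on $[0,2]$. The density $f_\bQ$ equals $\frac23$ on $[0,1]$ and $\frac13$ on $(1,2]$, so the ratio $r=\fd/f_\bQ$ takes the values $\frac34$ and $\frac32$ on these two intervals. Give $\bX$ the density $r(h(x))f_\bU(x)$.

Consider a Borel set $B\subseteq[0,1]$. Every input that is mapped into $B$ has received the same weight $\frac34$, so $\Pr(\bY\in B)=\frac34\Pr(\bQ\in B)$. The desired probability of $B$ is also $\frac34\Pr(\bQ\in B)$, because $\fd=\frac34f_\bQ$ on $B$. The same holds on $(1,2]$ with the factor $\frac32$, and adding the two parts shows that $\bY$ is uniform on $[0,2]$.

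This verification used only the fact that $r$ is constant on each piece. In general $r$ can be made constant to within $\varepsilon$ on each piece, and the total error is then at most $\varepsilon$.

\section{Correctness of the Probing Term}

We state the theorem for an arbitrary reference input, since uniformity plays no part in the proof.

\begin{theorem}\label{thm:main}
Let $\bU$ be a random vector in $\R^n$ with density $f_\bU$, let $h:\R^n\to\R^m$ be measurable, and let $\bQ=h(\bU)$ have density $f_\bQ$. Let $\fd$ be a probability density such that
\begin{equation}
\fd=0\quad\text{almost everywhere on }\{f_\bQ=0\}.
\label{eqn:reach}
\end{equation}
Put $r=\fd/f_\bQ$ where $f_\bQ>0$, and $r=0$ elsewhere. Then
\[
f_\bX(\bx)=r(h(\bx))\,f_\bU(\bx)
\]
is a probability density, and if $\bX$ has this density, then $\bY=h(\bX)$ has density $\fd$.
\end{theorem}

\begin{proof}
For a Borel set $B\subseteq\R^m$ define
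\[
M(B)=\int_{h^{-1}(B)}r(h(\bx))f_\bU(\bx)\dd\bx,\qquad
N(B)=\int_B r(\by)f_\bQ(\by)\dd\by .
\]
By (\ref{eqn:reach}), $N(B)=\int_B\fd\le1$. Fix $\varepsilon>0$ and cut $B$ into the pieces
\[
B_k=\{\by\in B:\ k\varepsilon\le r(\by)<(k+1)\varepsilon\},\qquad k=0,1,2,\dots
\]
By (P1) and (\ref{eqn:def}), both $M(B_k)$ and $N(B_k)$ lie between $k\varepsilon\Pr(\bQ\in B_k)$ and $(k+1)\varepsilon\Pr(\bQ\in B_k)$. Summing over $k$ with (P2), both $M(B)$ and $N(B)$ lie between $s$ and $s+\varepsilon$, where $s=\sum_k k\varepsilon\Pr(\bQ\in B_k)\le N(B)$ is finite. Since $\varepsilon$ is arbitrary, $M(B)=N(B)$.

For $B=\R^m$ this says that $f_\bX$ integrates to one. For general $B$ it then says that $\Pr(\bY\in B)=\int_B\fd$. \qquad
\end{proof}

To obtain Theorem 4.1 of \cite{med}, let $\bU$ be uniform on a bounded set $\Omega$ of volume $|\Omega|>0$. The probability density on $\Omega$ that is proportional to $\fd(h(\bx))/f_\bQ(h(\bx))$ is then exactly $f_\bX$, and the constant of proportionality is $1/|\Omega|$. In \cite{med} the desired density lives on $h(\Omega)$, where the proof assumes $f_\bQ$ to be strictly positive, so (\ref{eqn:reach}) holds. That proof also takes $\Omega$ to be a box, which is not needed here.

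Condition (\ref{eqn:reach}) cannot be weakened. Let $Z=\{f_\bQ=0\}$. By (\ref{eqn:def}) the set $\Omega\cap h^{-1}(Z)$ has volume zero, so every input with a density on $\Omega$ satisfies $\Pr(\bY\in Z)=0$. Its output can have density $\fd$ only if $\int_Z\fd=0$. The same observation shows that the value assigned to $r$ on $Z$ is immaterial. When (\ref{eqn:reach}) fails, the theorem still determines the output.

\begin{corollary}\label{cor:trunc}
In Theorem \ref{thm:main} replace (\ref{eqn:reach}) by the assumption that $\kappa=\int_S\fd>0$, where $S=\{f_\bQ>0\}$. Then $f_\bX/\kappa$ is a probability density, and the corresponding output has density $\fd1_S/\kappa$.
\end{corollary}

\begin{proof}
The density $\fd1_S/\kappa$ satisfies (\ref{eqn:reach}), and its ratio to $f_\bQ$ is $r/\kappa$. Apply the theorem to it. \qquad
\end{proof}

We can now say precisely what has been removed from the simplest earlier proofs. Write $P_\bQ$ for the law of $\bQ$. In our notation, the route of \cite{tarantola,venkatraman} to the theorem is
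\begin{equation}
\int_{h^{-1}(B)}g(h(\bx))f_\bU(\bx)\dd\bx
\;=\;\int_B g\dd P_\bQ
\;=\;\int_B g(\by)f_\bQ(\by)\dd\by ,
\label{eqn:old}
\end{equation}
applied with $g=r$. The first equality is the image measure formula. The second is the rule for integrating against a density, which is needed to pass from their statements about measures to the ratio $\fd/f_\bQ$. For $g=r$ the equality of the outer terms is the assertion $M(B)=N(B)$ itself. Conversely, for any Borel $g:\R^m\to[0,\infty)$ with $0<\int gf_\bQ<\infty$, that equality follows from the theorem on taking $\fd\propto gf_\bQ$. Quoting (\ref{eqn:old}) thus amounts to quoting the theorem.

The usual proof of each of the two equalities \cite[\S16]{billingsley} starts from indicator functions, extends to simple functions by linearity, approximates $g$ by an increasing sequence of simple functions, and applies monotone convergence on both sides. In the proof above, one partition and one estimate replace both of these arguments. The middle integral in (\ref{eqn:old}) never appears, and no limit of functions is taken.

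\section{An Application: Stochastic Differential Equations}

In \cite[\S5]{med} the method is applied to the equation
\[
\mathrm{d}X_t=b(X_t,t)\dd t+a(X_t,t)\dd W_t,\qquad X_0=c,
\]
discretized at the times $t_i=i\Delta t$, $0\le i\le n$. The coefficients are only measurable, and we shall see that (\ref{eqn:reach}) fails. Corollary \ref{cor:trunc} nevertheless gives the exact law of the sampled paths. We assume that $a$ and $b$ are Borel functions and that $a$ has no zeros.

For a vector of increments $\bz\in\R^n$ write $x_i=c+z_1+\dots+z_i$, $a_i=a(x_i,t_i)$ and $b_i=b(x_i,t_i)$. The model of \cite{med} returns the noise that would produce these increments,
\[
h_i(\bz)=\frac{z_i-b_{i-1}\Delta t}{a_{i-1}},\qquad i=1,\dots,n .
\]
This is a Borel bijection of $\R^n$ whose inverse is the Euler recursion. The desired density $\fd$ is that of a vector $\Delta\mathbf{W}$ of independent centered Gaussian variables with variance $\Delta t$.

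Let $\bU$ be uniform on $\Omega=[-\rho,\rho]^n$. The vectors $(Q_1,\dots,Q_{i-1})$ and $(U_1,\dots,U_{i-1})$ determine each other, and given either of them, $Q_i$ is uniform on an interval of length $2\rho/|a_{i-1}|$. Multiplying these conditional densities gives, as in \cite{med},
\[
f_\bQ(h(\bz))=1_\Omega(\bz)\prod_{i=1}^{n}\frac{|a_{i-1}|}{2\rho}.
\]
Hence $S=h(\Omega)$. This set has positive volume because it carries $f_\bQ$, and its first coordinate is bounded, so $0<\kappa<1$. By Corollary \ref{cor:trunc}, an input with density proportional to
\begin{equation}
1_\Omega(\bz)\prod_{i=1}^n\frac{1}{|a_{i-1}|}\exp\Big(-\frac{h_i(\bz)^2}{2\Delta t}\Big)
\label{eqn:path}
\end{equation}
produces an output with the law of $\Delta\mathbf{W}$ conditioned on $\Delta\mathbf{W}\in h(\Omega)$.

The density (\ref{eqn:path}) is the target of the Markov chain in \cite{med}. Applying $h^{-1}$, we find that it describes the Euler increments conditioned on all of them lying in $[-\rho,\rho]$. The conditioning event has probability $\kappa$, so the probability of any set of paths differs from its value under the unconditioned Euler scheme by at most $1-\kappa$. For a fixed time grid this bound tends to zero as $\rho\to\infty$.

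\section{Conclusion}

The input sampling theorem follows from the definition of a density and one estimate. Where the probing ratio is nearly constant, the achieved and the desired probability of a set are nearly the same multiple of its probability under the probe, and the errors over all the pieces add up to at most $\varepsilon$. The argument uses no geometry of the model or of the underlying spaces. It therefore holds without change for densities with respect to other reference measures, including models with discrete or mixed variables.

\end{document}
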